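# The Price of Dependence Shift: Minimax Transfer Learning Under Higher-Order Network Convolutional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model learned on one network is often applied to another with a different structure. We determine what this dependence shift costs in high-dimensional network convolutional regression (NCR), when effects may travel over any number of hops. For arbitrary source and target networks we find the minimax risk up to a constant factor, and we attain it by a convex program. Dependence shift changes the exponent of the rate, and we identify the new exponent through potential theory. Between random regular graphs, transfer toward a higher degree keeps the full exponent, while transfer toward a lower degree does not. Erdős–Rényi sources behave differently. Up to factors $n^{o(1)}$, a source with $n$ nodes and mean degree $D$ is worth $ne^{-D\log^* n}$ target nodes, where $\log^*$ is the iterated logarithm. This bound holds for every target, and it is sharp for every large connected target of bounded degree.

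## 1 Introduction

Transfer learning uses data from related domains to improve estimation where labels are scarce. Its theory is organized by the way the domains differ. Under *covariate shift* the features change in distribution, and under *posterior drift* the regression function changes.

For independent observations, the cost of both shifts is well studied. Kpotufe and Martinet (2021) showed that covariate shift can change the minimax exponent in nonparametric problems. Li, Cai and Li (2022) found the minimax rate for sparse linear regression under posterior drift. Chakraborty and Maity (2026) studied the cost of adaptation with several sources.

Networked data allow a third kind of shift, since the network itself may change. Wang et al. (2025) call this *dependence shift*. They introduced the NCR model, in which a response depends on the features of a node and of its immediate neighbors. They proved upper bounds for transfer between Erdős–Rényi (ER) graphs with mean degree much larger than $\log n$. They left open higher-order convolutions, as well as the roles of community structure and degree heterogeneity. In their one-hop model the population Gram matrix is the same for every edge probability, so it cannot reveal whether dependence shift destroys information.

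Related work on graph neural networks compares graphs that approximate a common limit or share a generating model (Ruiz, Chamon and Ribeiro, 2020; Levie et al., 2021; Keriven and Viegas, 2026), or studies regression within one graph (Chen et al., 2026). To our knowledge, the minimax cost of moving a multi-hop model between structurally different networks has not been determined.

**Our contributions.** We allow unlimited depth with geometrically decaying effects, and $s$ relevant features out of $d$.

1. *The minimax risk.* Theorem 1 gives the risk for every collection of networks, with posterior drift and unknown feature covariances.
2. *The transfer exponent.* Theorem 2 shows that the rate from one source with $n$ nodes is $(s\log d/n)^{\omega+o(1)}$, where $\omega$ is governed by a harmonic measure. With decay factor $0.9$, transfer from a random 3-regular graph to a 10-regular one has $\omega=1$. The reverse direction has $\omega\approx0.18$. Several sources combine through an obstacle problem.
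3. *A threshold for ER sources.* Theorem 3 gives the effective sample size $ne^{-D\log^*n}$. An ER source of mean degree 10 therefore has exponent 1 for every target, although a 10-regular source does not. For bounded-degree targets, the exponent reaches zero by $D=\log n/\log^*n$. Theorem 4 gives the rate when all networks are as dense as in Wang et al. (2025).

Several ingredients are classical. Expressing a risk as a modulus of continuity follows Donoho (1994), and our penalty is of the sparsity-smoothness type of Meier, van de Geer and Bühlmann (2009). Harmonic measure governs analytic continuation through the two-constants theorem; see Demanet and Townsend (2019) and Trefethen (2020). Theorem 2 carries that principle over to networks. The proof of Theorem 3 borrows the idea behind the capacity criterion for Cantor sets (Nevanlinna, 1970). It also uses the idea that atypical degrees create localized eigenvectors (Alt, Ducatez and Knowles, 2021), and a split into low and high degrees as in Hoffman, Kahle and Paquette (2021).

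Section 2 introduces the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model and Notations

### 2.1 Basic Notations

For an undirected network with adjacency matrix $A$, the convolution matrix $S$ has entries $S_{uv}=A_{uv}/\sqrt{\deg u\,\deg v}$, with zero rows at isolated nodes. Its eigenvalues $\lambda_i(S)$ lie in $[-1,1]$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_\infty=\max_{[-1,1]}|f|$.

The iterated logarithm $\log^*n$ is the number of natural logarithms needed to bring $n$ to at most 1. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

### 2.2 Higher-Order Network Convolutional Regression Model

Let $X\in\mathbb R^{n\times d}$ have columns $X_j$. The model is
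$$
y=\sum_{\ell\ge0}S^\ell X\beta_\ell+\epsilon=\sum_{j=1}^d f_j(S)X_j+\epsilon,
\qquad f_j(t)=\sum_{\ell\ge0}\beta_{\ell j}t^\ell .
$$
We call $f_j$ the *filter* of feature $j$. Fix $\rho\in(0,1)$. For a real power series $f=\sum b_\ell t^\ell$, put
$$
\|f\|_\rho^2=\sum_{\ell\ge0}\rho^{-2\ell}b_\ell^2 .
$$
This is the Hardy space norm on the disc $\mathbb D=\{|z|<1/\rho\}$. Let $f^{\le L}$ be the truncation of $f$ at degree $L$. Whenever $\|S\|\le1$, Cauchy–Schwarz gives
$$
\|f(S)\|\le C\|f\|_\rho,\qquad \|(f-f^{\le L})(S)\|\le C\rho^L\|f\|_\rho. \tag{1}
$$

Filters of degree one give the NCR model, up to normalization. Wang et al. (2025) divide $A$ by the square root of the mean degree. The powers of that matrix diverge, so we use the usual graph convolutional normalization. The class also contains the filters $(1-\alpha t)^{-1}$, $|\alpha|<\rho$, which arise in spatial autoregression and personalized PageRank.

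## 3 Transfer Learning Algorithm

### 3.1 Transfer Learning Setup Under Higher-Order NCR

There is a target network, $k=0$, and there are $K$ source networks. Network $k$ has $n_k$ nodes, convolution matrix $S_k$, and filters $f_{k1},\dots,f_{kd}$, of which at most $s$ are nonzero. For drift levels $h_0=0$ and $h_1,\dots,h_K\in[0,1]$, the parameter space is
$$
\sum_j\|f_{0j}\|_\rho^2\le1,\qquad \sum_j\|f_{kj}-f_{0j}\|_\rho^2\le h_k^2 .
$$

Features and responses are observed for $k\in\mathcal K$. Here $\mathcal K=\{0,\dots,K\}$ for a labelled target and $\mathcal K=\{1,\dots,K\}$ for an unlabelled one. Put
$$
N=\sum_{k\in\mathcal K}n_k,\qquad m=s\log d .
$$

The loss is
$$
\frac1{n_0}\sum_j\|(\hat f_j-f_{0j})(S_0)\|_F^2 .
$$
Under (C1) below, it is comparable to the prediction error on the target network with fresh features. The *minimax risk* $\mathcal R$ is the infimum of all $r$ such that some estimator has loss at most $r$ with probability at least $3/4$, uniformly over the parameter space. We always condition on the networks.

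### 3.2 Transfer Learning Algorithm with Known Drift Levels

Let $L=\lceil\log N/\log(1/\rho)\rceil$. Each feature is represented by a tuple $\theta=(f,\delta_1,\dots,\delta_K)$ of polynomials of degree at most $L$. Put $|\theta|^2=\|f\|_\rho^2+\sum_k\|\delta_k\|_\rho^2$ and $\delta_0=0$. Let $\mathbf S(\theta)$ be block diagonal with blocks $(f+h_k\delta_k)(S_k)$, $k\in\mathcal K$. Stack the responses and the $j$th features of the labelled networks into $\mathbf y,\mathbf X_j\in\mathbb R^N$.

> **Algorithm 1.**
>
> **Input:** the data, the values $s,\rho,h_k$, and tuning parameters $\Lambda\ge1$ and $\gamma=C_\gamma\sqrt{\log d}$.
>
> **Step 1 (Network norm).** Set $\|\theta\|_*^2=\|\mathbf S(\theta)\|_F^2+\Lambda m|\theta|^2$.
>
> **Step 2 (Joint fit).** Let $(\hat\theta_1,\dots,\hat\theta_d)$ minimize
> $$\Big\|\mathbf y-\sum_j\mathbf S(\theta_j)\mathbf X_j\Big\|^2+\Lambda m\sum_j|\theta_j|^2+\gamma\sum_j\|\theta_j\|_* .$$
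>
> **Output:** the first component $\hat f_j$ of each $\hat\theta_j$.

This is a second-order cone program in $O(d\log N)$ variables.

## 4 Theoretical Analysis

### 4.1 Technical Conditions

The following conditions hold throughout.

- **(C1) (Features)** The feature vectors in network $k$ are independent $N(0,\Sigma_k)$. The unknown matrices $\Sigma_k$ have eigenvalues in $[c_1,c_2]$, where $0<c_1\le1\le c_2$.
- **(C2) (Noise)** The errors are independent $N(0,1)$ and independent of the features. Data from different networks are independent.
- **(C3) (Dimension)** $K$ and $\rho$ are fixed, $1\le s\le\sqrt d$, $\log N\le C\log d$, and $d$ is sufficiently large.

From Section 4.3 on, $N\to\infty$ and $N^c\le n_k\le N^{1/c}$ for all $k$. For random networks, $a=N^{o(1)}b$ means that for each $\eta>0$ we have $N^{-\eta}b\le a\le N^\eta b$ with high probability.

### 4.2 The Minimax Risk on Arbitrary Networks

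The risk is determined by the filters that the labelled networks cannot distinguish from zero. Define
$$
\mathcal B=\Big\{f:\ \|f\|_\rho\le1,\text{ and each }k\in\mathcal K\text{ has a }g_k\text{ with }\|g_k-f\|_\rho\le h_k,\ \|g_k(S_k)\|_F^2\le m\Big\},
$$
$$
\mathcal M=\sup_{f\in\mathcal B}\frac1{n_0}\|f(S_0)\|_F^2 .
$$

**Theorem 1 (Minimax risk).** *For all matrices $S_0,\dots,S_K$ of operator norm at most one,*
$$
c\,\mathcal M\le\mathcal R\le C\mathcal M .
$$
*If $\Lambda$ and $C_\gamma$ are sufficiently large constants, Algorithm 1 has loss at most $C\mathcal M$ with probability at least $1-3/d$.*

Symmetry is not required here, so directed and weighted networks are covered. The same algorithm attains every rate below without knowing how the networks were generated.

**Remark 1.** For matrices of norm at most one, $\|S^\ell-S'^\ell\|_F\le\ell\|S-S'\|_F$. Hence changing a source matrix by at most $\sqrt m$ in Frobenius norm changes $\mathcal M$ by at most a constant factor. In particular, up to $s\log d$ outlying eigenvalues, such as those created by communities, can be set to zero without affecting the rate.

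### 4.3 The Transfer Exponent

We first consider networks whose spectra fill fixed bands.

- **(C4) (Spectral Bands)** For each $k\in\mathcal K$, $n_k/m=N^{a_k+o(1)}$ with $a_k>0$. There is a fixed finite union $E_k\subset[-1,1]$ of nondegenerate closed intervals with two properties. All but $mN^{o(1)}$ eigenvalues of $S_k$ lie within $o(1)$ of $E_k$. Every subinterval of $E_k$ of length $(\log N)^{-3}$ contains at least $n_kN^{-o(1)}$ eigenvalues.

Let $\omega_k(z)$ be the harmonic measure of $E_k$, that is, the probability that planar Brownian motion from $z$ hits $E_k$ before leaving $\mathbb D$. Let $V$ be the least superharmonic majorant of $\max_{k\in\mathcal K} a_k\omega_k$ on $\mathbb D$.

**Theorem 2 (Transfer exponent).** *Assume (C4) and $h_k=0$ for all $k$. For every undirected target,*
$$
\mathcal R=N^{o(1)}\cdot\frac1{n_0}\sum_{i=1}^{n_0}N^{-V(\lambda_i(S_0))}.
$$

**Corollary 1 (Regular graphs).** *Fix $D_0,D_1\ge3$. Let the only source be a uniformly random $D_1$-regular graph, and let the unlabelled target be a uniformly random $D_0$-regular graph, both on $n$ nodes. Assume $h_1=0$ and $m\le n^{1-c}$. Then $\mathcal R=(m/n)^{\omega+o(1)}$.*

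*If $D_1\le D_0$, then $\omega=1$. Otherwise, with $r_k=2\sqrt{D_k-1}/D_k$ and $\kappa=\rho r_1$,*
$$
\omega=\int_{\rho r_0}^1\frac{dt}{\sqrt{(t^2-\kappa^2)(1-\kappa^2t^2)}}\Bigg/\int_{\kappa}^1\frac{dt}{\sqrt{(t^2-\kappa^2)(1-\kappa^2t^2)}}\ <1 .
$$

For $\rho=0.9$ and $D_0=3$, the exponent is about $0.46$ when $D_1=4$ and about $0.18$ when $D_1=10$. This loss occurs even when the coefficients and feature distributions are identical in the two domains.

### 4.4 Transfer from Erdős–Rényi Networks

Write $G(n,p)$ for the undirected ER graph. Its rare low-degree nodes change the answer.

**Theorem 3 (Effective sample size of an ER source).** *Let source $k$ be $G(n_k,D_k/n_k)$ with $D_k\ge c$. Define*
$$
\tilde n_k=\max\{1,\ n_ke^{-D_k\log^*n_k}\},\qquad
\tau^2=\min\Big\{1,\ \frac m{n_0},\ \min_{1\le k\le K}\Big(h_k^2+\frac m{\tilde n_k}\Big)\Big\},
$$
*omitting $m/n_0$ if the target is unlabelled.*

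*(a) Simultaneously for all target networks, $\mathcal R\le N^{o(1)}\tau^2$.*

*(b) If the target is connected with bounded maximum degree, or is an ER graph with constant positive mean degree, then $\mathcal R=N^{o(1)}\tau^2$.*

For example, take one source with no drift, an unlabelled target as in (b), and $m=n^{o(1)}$. If $D=\alpha\log n/\log^*n$, then
$$
\mathcal R=n^{-(1-\alpha)_++o(1)} .
$$
Once $D\ge\log n/\log^*n$, no estimator converges at any polynomial rate.

If the target is also dense, distant hops matter less to it, and polynomial rates return.

**Theorem 4 (Dense ER networks).** *Let every network, including the target, be $G(n_k,D_k/n_k)$ with $D_k/\log n_k\to\infty$, and let all $h_k=0$. Then*
$$
\mathcal R=N^{o(1)}\Bigg(\frac1{n_0}+\max_{\ell=0,1,\dots}\frac{m\,D_0^{-\ell}}{m+\sum_{k\in\mathcal K}n_kD_k^{-\ell}}\Bigg).
$$

Take one source with $n_1\ge m$, an unlabelled target, and $D_0,D_1=N^{o(1)}$. The maximum is then $(m/n_1)^{\omega}N^{o(1)}$, with $\omega=\min\{1,\log D_0/\log D_1\}$.

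## 5 Concluding Remarks

With higher-order convolution, dependence shift changes the minimax exponent, and its cost depends on the direction of transfer. A few community eigenvalues do not affect the rate. Degree heterogeneity can restore the full exponent. Our lower bounds also apply to any nonlinear model class that contains these filters.

Theorem 1 is nonasymptotic. The $o(1)$ terms in Theorem 3 decay very slowly, so for a given data set one should evaluate $\mathcal M$ directly. We have not treated unknown drift levels, $\ell_1$ drift, a growing number of sources, or upper bounds for nonlinear layers.

# Supplementary Material

## S.1 Auxiliary lemmas

We use standard potential theory (Ransford, 1995) and two published results. Both hold with high probability.

- **(F1)** For $G(n,p)$, $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt{np+\log n}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
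- **(F2)** For a random $D$-regular graph with fixed $D\ge3$, every eigenvalue of $S$ except the largest lies within $n^{-c}$ of the corresponding quantile of the Kesten–McKay law (Huang and Yau, 2024). This law has density comparable to $\sqrt{r^2-t^2}$ on $[-r,r]$, where $r=2\sqrt{D-1}/D$.

In the three lemmas, $G=G(n,D/n)$ with $D\ge c$, $\tilde n=\max\{1,ne^{-D\log^*n}\}$, and $\eta\in(0,1)$ is fixed.

A *search* starts from a root and exposes the children of one discovered vertex at a time, by a rule depending only on the ordered tree seen so far. It stops after at most $n^{o(1)}$ exposures and declares success or failure. Successful trees must have $n^{o(1)}$ vertices. A *copy* in $G$ is a subtree isomorphic to a successful tree, whose exposed vertices have no further neighbors in $G$.

**Lemma S.1 (Copies).** *Let $D\le\log n$, and suppose a search succeeds with probability $\pi$ on the Poisson$(D)$ Galton–Watson tree. Then $G$ contains at least $n^{1-\eta}\pi/4$ vertex-disjoint copies, except on the event $\{\max\deg>\log^2n\}$ and on an event of probability at most $\exp(-n^{1-\eta}\pi/16)$.*

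**Lemma S.2 (Every polynomial is visible).** *Let $L=O(\log n)$ and $\tilde n\ge n^\eta$. With high probability, every real polynomial $P$ of degree at most $L$ satisfies*
$$
\|P(S)\|_F^2\ge n^{-\eta}\,\tilde n\,\|P\|_\infty^2 .
$$

**Lemma S.3 (A hidden polynomial).** *There is a deterministic monic polynomial $P$ of degree $o(\log n)$, with all zeros in $[-1,1]$, such that $\|P(S)\|_F^2\le n^\eta\tilde n$ with high probability.*

We also use the following observation. If $P$ is monic of degree $\ell$, and the nodes $u,v$ are at distance $\ell$ in a component of maximum degree $\Delta$, then
$$
P(S)_{uv}=(S^\ell)_{uv}\ge\Delta^{-\ell}. \tag{2}
$$

## S.2 Proof of Theorems

### S.2.1 Proof of Theorem 1

For $v=(v_1,\dots,v_d)$, put
$$
Zv=\sum_j\mathbf S(v_j)\mathbf X_j,\qquad \tilde Zv=(Zv,\sqrt{\Lambda m}\,v),
$$
$$
\|v\|_{*1}=\sum_j\|v_j\|_*,\qquad \|v\|_{*2}^2=\sum_j\|v_j\|_*^2 .
$$
Each block $v_j$ has dimension $q=(K+1)(L+1)\le C\log d$. Let $s'=(K+1)s$ and $\bar s=C_*s'$, where the large integer $C_*$ depends only on $c_1,c_2$.

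**Step 1: Restricted eigenvalues.** Fix $v$ with $\|v\|_{*2}=1$. The vector $Zv$ is centered Gaussian. Its covariance $\Xi$ lies between $c_1$ and $c_2$ times $\sum_j\mathbf S(v_j)\mathbf S(v_j)^\top$. Thus $\mathbb E\|\tilde Zv\|^2\in[c_1,c_2]$. By (1),
$$
\|\Xi\|\le C\sum_j|v_j|^2\le\frac C{\Lambda m},\qquad \|\Xi\|_F^2\le\|\Xi\|\operatorname{tr}\Xi\le\frac C{\Lambda m}.
$$
By the Hanson–Wright inequality, $\|\tilde Zv\|^2$ deviates from its mean by more than $c_1/4$ with probability at most $2e^{-c\Lambda m}$.

Take a $1/4$-net of the unit sphere for each set of $\bar s$ blocks. These nets contain at most $d^{\bar s}9^{q\bar s}\le e^{Cm}$ points in total. For large $\Lambda$, with probability at least $1-1/d$, every $v$ with at most $\bar s$ nonzero blocks therefore satisfies
$$
\tfrac12c_1\|v\|_{*2}^2\le\|\tilde Zv\|^2\le2c_2\|v\|_{*2}^2 . \tag{3}
$$
For general $v$, sort the blocks by decreasing norm and split them into batches of size $\bar s$. The $\|\cdot\|_{*2}$ norms of all batches after the first sum to at most $\|v\|_{*1}/\sqrt{\bar s}$. Hence
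$$
\|\tilde Zv\|\ge\sqrt{c_1/2}\,\|v\|_{*2}-3\sqrt{c_2/\bar s}\,\|v\|_{*1}. \tag{4}
$$

**Step 2: Error in the network norm.** Let $\theta_j^*$ consist of the truncations of $f_{0j}$ and $(f_{kj}-f_{0j})/h_k$, with $0/0=0$. At most $s'$ blocks are nonzero, and $\sum_j|\theta_j^*|^2\le K+1$. Write $\mathbf y=Z\theta^*+b+\epsilon$. By (1), the truncation error $b$ is centered Gaussian with $\mathbb E\|b\|^2\le C$. So $\tilde b=(b,-\sqrt{\Lambda m}\,\theta^*)$ satisfies $\|\tilde b\|^2\le Cm$ with probability at least $1-1/d$.

Given (3), Gaussian concentration and a union bound give, with probability at least $1-1/d$,
$$
\max_j\sup_{\|\theta\|_*\le1}\langle\epsilon,\mathbf S(\theta)\mathbf X_j\rangle\le C(\sqrt q+\sqrt{\log d})\le\gamma/4 .
$$
Put $v=\hat\theta-\theta^*$. Comparing the objective at $\hat\theta$ and $\theta^*$ yields
$$
\tfrac12\|\tilde Zv\|^2+\tfrac\gamma2\|v\|_{*1}\le2\|\tilde b\|^2+2\gamma\sqrt{s'}\,\|v\|_{*2}.
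$$
If $\gamma\sqrt{s'}\|v\|_{*2}\le\|\tilde b\|^2$, then $\|v\|_{*2}^2\le Cm$. Otherwise $\|v\|_{*1}\le8\sqrt{s'}\|v\|_{*2}$, and (4) gives
$$
c\|v\|_{*2}^2\le\|\tilde Zv\|^2\le8\gamma\sqrt{s'}\|v\|_{*2}.
$$
So $\|v\|_{*2}^2\le Cm$ in both cases.

**Step 3: Error on the target.** For each nonzero $v_j$, the first component of $\sqrt m\,v_j/\|v_j\|_*$ belongs to $\mathcal B$. Adding the truncation error, the loss is at most
$$
2\mathcal M\|v\|_{*2}^2/m+C/N^2 .
$$
The constant filter $N^{-1/2}$ lies in $\mathcal B$, so $\mathcal M\ge1/N$. The loss is therefore at most $C\mathcal M$.

**Step 4: Lower bound.** Take $f\in\mathcal B$ with associated filters $g_k$, and put $g_0=f$. The sparse Varshamov–Gilbert bound provides $e^{cm}$ unit vectors $w\in\mathbb R^d$ that are $s$-sparse and $1/2$-separated. For a small constant $a$, the parameters $f_{kj}=aw_jg_k$ are admissible.

Each has Kullback–Leibler divergence at most $a^2c_2(K+1)m/2$ from the zero parameter. The loss between any two is at least $a^2\|f(S_0)\|_F^2/(4n_0)$. Fano's inequality gives $\mathcal R\ge c\|f(S_0)\|_F^2/n_0$, and we take the supremum over $f$. ∎

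### S.2.2 Proof of Theorem 2 and Corollary 1

**Step 1: Properties of $V$.** The obstacle $\Psi=\max_ka_k\omega_k$ is continuous on $\overline{\mathbb D}$. The lower regularization of the infimum of its superharmonic majorants is therefore again a majorant, so $V$ exists.

For every conformal automorphism $\chi$ of $\mathbb D$, minimality gives $|V-V\circ\chi|\le\sup|\Psi-\Psi\circ\chi|$. Hence $V$ is continuous. Off $E=\bigcup_kE_k$ the obstacle is subharmonic, so Poisson modification shows that $V$ is harmonic there. Also $0\le V\le\sum_ka_k\omega_k$, so $V$ vanishes on the boundary. The Riesz decomposition gives a finite measure $\nu$ on $E$ with
$$
V(z)=\int g(z,t)\,d\nu(t),\qquad g(z,t)=\log\Big|\frac{1-\rho^2\bar tz}{\rho(z-t)}\Big| .
$$

**Step 2: Upper bound.** Let $0\ne f\in\mathcal B$ and $P=f^{\le L}$. By (1), $\|f-P\|_\infty\le C/N$ and $\|P(S_k)\|_F^2\le Cm$. Markov's polynomial inequality gives $|P|\ge\frac12\max_{E_k}|P|$ on a subinterval of $E_k$ of length $c/L^2$. By (C4),
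$$
\max_{E_k}f^2\le N^{-a_k+o(1)} .
$$

Let $H$ be the Poisson integral of $\log^+|f|^2$ over $\partial\mathbb D$. Then $\log|f|^2\le H$ and $H(0)\le1$. Harnack's inequality gives $H\le C$ on $[-1,1]$.

The function $U=(H-\log|f|^2)/\log N$ is nonnegative and superharmonic, and $U\ge a_k-o(1)$ on $E_k$. The minimum principle gives $U+o(1)\ge a_k\omega_k$ for each $k$, so $U+o(1)\ge V$. Thus $f(x)^2\le N^{-V(x)+o(1)}$, uniformly over $x\in[-1,1]$ and $f\in\mathcal B$.

**Step 3: Lower bound.** Fix $\eta>0$. The logarithmic potential of $\nu$ differs from $V$ by a smooth function, so it is continuous near $[-1,1]$. For small $\sigma>0$, the function $\int g(x,t+i\sigma)\,d\nu(t)$ is therefore within $\eta$ of $V(x)$ on $[-1,1]$.

Choose points $t_j\in E$ such that $(4/\log N)\sum_j\delta_{t_j}\to\nu$ weakly. With $z_j=t_j+i\sigma$, define
$$
B(z)=\prod_j\frac{\rho^2(z-z_j)(z-\bar z_j)}{(1-\rho^2\bar z_jz)(1-\rho^2z_jz)} .
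$$
This Blaschke product has real coefficients and $\|B\|_\rho=1$. For real $x$, $-\log B(x)^2=4\sum_jg(x,z_j)$. The kernel $g(x,t+i\sigma)$ is continuous on $[-1,1]^2$, so for large $N$,
$$
N^{-V(x)-2\eta}\le B(x)^2\le N^{-V(x)+2\eta}\quad\text{on }[-1,1].
$$
Put $f=N^{-2\eta}B$. By (C4) and the continuity of $V$,
$$
\|f(S_k)\|_F^2\le N^{-4\eta}\big(n_kN^{-a_k+2\eta+o(1)}+mN^{o(1)}\big)\le m .
$$
So $f\in\mathcal B$ and $f^2\ge N^{-V-6\eta}$ on $[-1,1]$. Theorem 1 completes the proof of Theorem 2.

**Step 4: Regular graphs.** Passing to subsequences, we may assume that $a_1$ exists. By (F2), (C4) holds with $E_1=[-r_1,r_1]$, and $V=a_1\omega_1$.

The Schwarz–Christoffel integral $\int dt/\sqrt{(t^2-\kappa^2)(1-\kappa^2t^2)}$ maps the upper unit half-disc onto a rectangle. The segment $[-\kappa,\kappa]$ and the semicircle go to opposite sides. By symmetry, $\omega_1(t/\rho)$ has zero normal derivative on the other two sides, so it is an affine function on the rectangle. Hence, for $x>r_1$, $\omega_1(x)$ is the stated ratio with $x$ in place of $r_0$.

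The function $\omega_1$ is even and nonincreasing in $|x|$. By (F2), the nontrivial target eigenvalues have modulus at most $r_0+o(1)$, and each neighborhood of $r_0$ contains a positive fraction of them. The eigenvalue 1 contributes at most $1/n$. This gives $\omega=\omega_1(r_0)$. ∎

### S.2.3 Proof of Theorem 3

Fix $\eta\in(0,1)$.

**Step 1: Upper bound.** Let $f\in\mathcal B$ with associated filters $g_k$. If $\tilde n_k\ge n_k^\eta$, apply Lemma S.2 to $g_k^{\le L}$. Together with (1), this gives
$$
\|g_k\|_\infty^2\le CN^\eta m/\tilde n_k .
$$
If $\tilde n_k<n_k^\eta$, the same bound follows from $\|g_k\|_\rho\le2$. Hence $\|f\|_\infty^2\le CN^\eta(h_k^2+m/\tilde n_k)$ for every source.

Also $\|f\|_\infty\le C$, and $\|f(S_0)\|_F^2\le m$ if the target is labelled. So $\mathcal M\le CN^\eta\tau^2$ for every target.

**Step 2: Lower bound.** Let $P$ be the product over the sources of the polynomials in Lemma S.3. It is monic of degree $\ell=o(\log N)$, and
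$$
\|P\|_\rho\le(1+1/\rho)^\ell=N^{o(1)},\qquad \|P(S_k)\|_F^2\le4^\ell N^\eta\tilde n_k .
$$
Put $f=\tau N^{-\eta}P$. For source $k$, take $g_k=0$ if $h_k^2\ge m/\tilde n_k$, and $g_k=f$ otherwise. For a labelled target, $\|f(S_0)\|_F^2\le n_0\tau^2\le m$. Thus $f\in\mathcal B$ for large $N$.

In a connected target of bounded degree, each node has another node at distance $\ell$, because $n_0\ge N^c$. By (2), $\|P(S_0)\|_F^2\ge n_0N^{-o(1)}$. For an ER target of constant mean degree, Lemma S.1 gives $n_0^{1-o(1)}$ components that are paths of length $\ell$, and (2) gives the same bound.

Therefore $\mathcal M\ge N^{-2\eta-o(1)}\tau^2$. Apply Theorem 1 and let $\eta\to0$. ∎

### S.2.4 Proof of Theorem 4

**Step 1: Graph estimates.** Consider one network and drop its index. With high probability all degrees lie in $[D/2,2D]$. By (F1), every eigenvalue other than the top one, which is 1, has modulus at most $\sigma=C/\sqrt D$. Call these the bulk eigenvalues.

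Let $J$ be the largest integer with $(128D)^J\le n$, so $J=o(\log N)$. Run a breadth-first search from any node. Before depth $J$, a layer of size $z$ produces a binomial next layer with mean at least $3zD/8$. By Chernoff's bound, with high probability every node has at least $(D/4)^i$ nodes at distance $i$, for all $i\le J$.

Let $P_1$ be real and monic of degree $i\le J$, with zeros of modulus at most $2\sigma$. By (2),
$$
\sum_{\rm bulk}P_1(\lambda)^2\ge n(16D)^{-i}-4^i\ge\tfrac12n(16D)^{-i}. \tag{5}
$$

**Step 2: Upper bound.** Let $f=\sum b_\ell t^\ell\in\mathcal B$, fix a labelled network, and put $P=f^{\le J}$. On the bulk, $|f-P|^2\le4\sigma^{2J+2}\le N^{o(1)}/n$. Hence $\sum_{\rm bulk}P(\lambda)^2\le N^{o(1)}m$.

If $P\neq0$, factor $P=P_1P_2$, where $P_1$ is monic of degree $i$ and carries the zeros of modulus at most $2\sigma$. On $|z|\le\sigma$, $|P_2(z)|$ is within a factor $2^J$ of $|P_2(0)|$. So (5) gives $P_2(0)^2D^{-i}\le N^{o(1)}m/n$.

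On $|z|=\sigma$ we have $|P_1|\le(3\sigma)^i$, and therefore $|P|^2\le N^{o(1)}m/n$. Cauchy's estimate yields
$$
b_\ell^2\le N^{o(1)}mD^\ell/n\qquad(\ell\le J).
$$
For $J<\ell=o(\log N)$, the same bound follows from $|b_\ell|\le1$.

Now use
$$
\|f(S_0)\|_F^2/n_0\le C/n_0+\Big(\sum_\ell|b_\ell|\sigma_0^\ell\Big)^2 ,
$$
where $\sigma_0=C/\sqrt{D_0}$. The terms with $\ell>\log N/\log(1/\sigma_0)$ sum to $O(1/N)$. For each of the remaining $o(\log N)$ terms, take the best of the bounds on $b_\ell^2$ from the labelled networks and the bound $b_\ell^2\le1$. This gives the stated upper bound.

**Step 3: Lower bound.** Let $\ell=o(\log N)$. Since $\|S_k^\ell\|_F^2\le1+N^{o(1)}n_kD_k^{-\ell}$, the filter
$$
f(t)=N^{-\eta}\Big(\frac m{m+\sum_kn_kD_k^{-\ell}}\Big)^{1/2}t^\ell
$$
belongs to $\mathcal B$. By Jensen's inequality,
$$
\|S_0^\ell\|_F^2/n_0\ge(\operatorname{tr}S_0^2/n_0)^\ell\ge(2D_0)^{-\ell}.
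$$
The maximizing $\ell$ in the theorem satisfies $D_0^{-\ell}\ge m/(m+N)$, so it is $o(\log N)$. This gives the second term. For the first, take $\ell=\lceil\log N/\log\min_kD_k\rceil$ and use $\|S_0^\ell\|_F\ge1$. ∎

## S.3 Proof of auxiliary lemmas

### S.3.1 Proof of Lemma S.1

Run $\lceil n^{1-\eta}\rceil$ searches in $G$, each from an undiscovered vertex. Declare failure if an exposed vertex is adjacent to a previously discovered vertex other than its parent. If the maximum degree is at most $\log^2n$, fewer than $n^{1-\eta/2}$ vertices are ever discovered.

While this bound holds, an exposed vertex has exactly $j\le n^{o(1)}$ new neighbors and no forbidden edge with conditional probability at least
$$
(1-2n^{-\eta/2})^j\,(1-2D^2/n)\,e^{-D}D^j/j! .
$$
Successful trees have $n^{o(1)}$ vertices, so each search succeeds with conditional probability at least $\pi/2$. Chernoff's bound completes the proof. ∎

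### S.3.2 Proof of Lemma S.2

We may assume $L\asymp\log n$. The hypothesis implies $D\le\log n/\log^*n$. We find more than $L$ interpolation nodes, each carrying many eigenvalues.

**Situation 1: $D\le(\log n)^{1/3}$.** A path component with $q$ edges has the eigenvalues $\cos(\pi j/q)$, $0<j<q$. These are the zeros of the Chebyshev polynomial $U_{q-1}$.

Choose $J=\lceil L^{0.4}\rceil+1$ distinct primes $q$ in $[L^{0.6}+1,3L^{0.6}]$. Each such path has Galton–Watson probability $(De^{-D})^qe^{-D}=n^{-o(1)}$. By Lemma S.1, every zero of $W=\prod_qU_{q-1}$ is an eigenvalue of multiplicity at least $n^{1-\eta/2}$.

The zeros of $W$ are simple, $L<\deg W=O(L)$, and $\|W\|_\infty\le L^J$. At a zero $\xi=\cos(\pi j/q)$, we have $|U_{q-1}'(\xi)|\ge1$. For each other prime $q'$,
$$
|U_{q'-1}(\xi)|\ge|\sin(\pi jq'/q)|\ge1/L .
$$
So $|W'(\xi)|\ge L^{-J}$. Lagrange interpolation and Markov's polynomial inequality give
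$$
\|P\|_\infty\le CL^{2J+3}\max_\xi|P(\xi)|=n^{o(1)}\max_\xi|P(\xi)| .
$$
This proves the lemma in this situation.

**Situation 2: $D>(\log n)^{1/3}$.** Now $L=O(D^3)$. Fix a large even integer $Q$. We construct a finite Cantor set of eigenvalues around each zero of the Chebyshev polynomial $T_Q$.

**Step 1: The trees.** Put
$$
M_1=Q^{10},\qquad M_{j+1}=\min\{\lceil e^{\sqrt{M_j}}\rceil,\lfloor\sqrt D\rfloor\}.
$$
Let $r$ be least with $QM_1\cdots M_r>L$. Until the cap is reached, $\sqrt{M_{j+1}}/4\ge\exp(\sqrt{M_j}/4)$. Seven capped terms have product greater than $L$. Hence $r\le\log^*n+7$.

For $j<r$ let $b_j=M_j$, and let $b_r\le M_r$ be least with $Qb_1\cdots b_r>L$. A *word* is an integer vector $w$ with $M_j\le w_j<M_j+b_j$ for all $j\le r$. The number of words is $B=b_1\cdots b_r$, and $L<QB\le2L$.

A *bulk tree* is a rooted tree with 31 generations. Vertices in its first 30 generations have degree in $[D/2,2D]$, counting the edge to the parent. The last generation is called the boundary. An *environment* $e$ is a list of $2M_j$ bulk trees for each $j\le r$.

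Given $w$ and $e$, form a path
$$
u_1,\dots,u_Q,v_1,\dots,v_r
$$
rooted at $u_1$. Attach to $v_j$ the first bulk trees on its list, until its degree is $w_j$. At most $2r\sqrt D\le D$ bulk trees are used.

**Step 2: Approximate eigenvectors.** Let $1/(2Q)\le|\lambda|\le1$. Set $\Gamma_v=0$ on the boundary. For all other descendants $v$ of $u_Q$, set
$$
\Gamma_v(\lambda)=\Big(\lambda\deg v-\sum_{v'\text{ child of }v}\Gamma_{v'}(\lambda)\Big)^{-1}.
$$
These vertices have degree at least $M_1$. Induction from the boundary gives
$$
\frac1{2\deg v}\le|\Gamma_v|\le\frac{4Q}{\deg v},\qquad \Big|\frac{d\Gamma_v}{d\lambda}\Big|\le\frac{32Q^2}{\deg v}\le1 . \tag{6}
$$
Define $\Phi_w=T_Q-T_{Q-1}\Gamma_{v_1}$. Its derivative has modulus at most $2Q^2$.

Let $x$ be a zero of $T_Q$. Then $|x|\ge1/Q$, $|T_{Q-1}(x)|\ge1/Q$ and $|T_Q'(x)|\ge Q$. Since $\|T_Q''\|_\infty\le Q^4$, the values $T_Q(x\pm Q^{-5})$ have opposite signs and modulus at least $Q^{-4}/2$. Since $|\Gamma_{v_1}|\le4Q^{-9}$, the function $\Phi_w$ has a zero within $Q^{-5}$ of $x$. Call the smallest one $\xi_{x,w}(e)$.

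At $\lambda=\xi_{x,w}(e)$, set $\phi(u_i)=T_{i-1}(\lambda)$. Below $u_Q$, set $\phi(v)=\Gamma_v\,\phi(\text{parent of }v)$. Then
$$
\sum_{u\sim v}\phi(u)=\lambda\deg v\;\phi(v)
$$
at every non-boundary vertex.

Suppose the tree occurs in $G$ with no further edges at its non-boundary vertices. Put $\psi(v)=\sqrt{\deg v}\,\phi(v)$ on the tree and $\psi=0$ elsewhere. Then $\|\psi\|\ge1$, and $(S-\lambda)\psi$ is supported on the boundary. There are at most $D(2D)^{30}$ boundary vertices, and $|\phi|\le(8Q/D)^{30}$ at their parents. Therefore
$$
\|(S-\lambda)\psi\|^2\le D(128Q^2/D)^{30}\le D^{-24}. \tag{7}
$$

**Step 3: Separation.** Fix $e$, and let $w,w'$ first differ at position $j$. Write $\tilde\Gamma$ for the functions belonging to $w'$. In either tree, the children of $v_j$ contribute at most $4Q/M_1+16Q/\sqrt D\le1/(8Q)$ to $1/\Gamma_{v_j}$. Hence
$$
|1/\Gamma_{v_j}-1/\tilde\Gamma_{v_j}|\ge1/(4Q).
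$$
For $i<j$ the attached bulk trees agree, so
$$
\Gamma_{v_i}-\tilde\Gamma_{v_i}=\Gamma_{v_i}\tilde\Gamma_{v_i}(\Gamma_{v_{i+1}}-\tilde\Gamma_{v_{i+1}}).
$$
By (6), $|\Gamma_{v_1}-\tilde\Gamma_{v_1}|\ge(4Q)^{-1}\prod_{i\le j}(4M_i)^{-2}$.

Within $Q^{-5}$ of $x$ we have $|T_{Q-1}|\ge1/(2Q)$. Evaluating $\Phi_{w'}$ at $\xi_{x,w}(e)$ and using the derivative bound gives
$$
|\xi_{x,w}(e)-\xi_{x,w'}(e)|\ge\frac1{16Q^4}\prod_{i\le j}(4M_i)^{-2}\ge\delta_j:=(M_1\cdots M_j)^{-3}. \tag{8}
$$
Since $M_1\cdots M_r\le L\sqrt D$, all $\delta_j\ge D^{-11}$.

**Step 4: Many eigenvalues near each node.** Draw $e$ at random, using independent Poisson$(D)$ Galton–Watson trees conditioned to be bulk trees. Partition $[-1,1]$ into at most $3D^{12}$ cells of length at most $D^{-12}$. Call a cell *heavy* for $(x,w)$ if it contains $\xi_{x,w}(e)$ with probability at least $D^{-16}$.

The probability that some $\xi_{x,w}(e)$ falls in a cell that is not heavy for it is at most $2L\cdot3D^{-4}<1$. Fix an environment $e^*$ for which this does not happen.

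For given $(x,w)$, search for the path of Step 1, following first children, and then expose the first 30 generations of the attached trees. Stop as soon as a degree is inadmissible. Declare success if all degrees are admissible and the resulting $\xi_{x,w}$ lies in the cell of $\xi_{x,w}(e^*)$.

Each of the $Q+r$ prescribed degrees has probability at least $e^{-D}$, since $D^i/i!\ge1$ for $i\le D$. A Poisson degree leaves $[D/2,2D]$ with probability at most $e^{-cD}$, so all attached trees are bulk trees with probability at least $1/2$. Thus
$$
\pi\ge\tfrac12D^{-16}e^{-D(Q+r)}\ge n^{-o(1)}e^{-D\log^*n}.
$$
Apply Lemma S.1 with $\eta/4$ in place of $\eta$. With high probability, each $(x,w)$ has at least $n^{-\eta/2}\tilde n$ disjoint copies.

Their vectors $\psi$ have disjoint supports, and so do their residuals. By (7), $\|(S-\xi_{x,w}(e^*))\psi\|\le2D^{-12}\|\psi\|$ on their span. So $S$ has at least $n^{-\eta/2}\tilde n$ eigenvalues within $2D^{-12}$ of $\xi_{x,w}(e^*)$.

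Given $P$, let $\zeta_{x,w}$ be one of these eigenvalues at which $|P|$ is smallest. Then
$$
\|P(S)\|_F^2\ge n^{-\eta/2}\tilde n\max_{x,w}P(\zeta_{x,w})^2. \tag{9}
$$
The points $\zeta_{x,w}$ lie within $2Q^{-5}$ of $x$ and satisfy (8) with $\delta_j/2$.

**Step 5: Interpolation.** The Lagrange polynomial at $\zeta=\zeta_{x,w}$ is
$$
\prod_{w'}\Bigg[\prod_{x'\ne x}\frac{t-\zeta_{x',w'}}{\zeta-\zeta_{x',w'}}\Bigg]\cdot\prod_{w'\ne w}\frac{t-\zeta_{x,w'}}{\zeta-\zeta_{x,w'}} .
$$
Let $t\in[-1,1]$. The zeros of $T_Q$ are $Q^{-2}$-separated. So the denominator in each bracket has modulus at least $2^{-Q}|T_Q'(x)|\ge2^{-Q}Q$. If $x''$ is the zero nearest to $t$, the numerator has modulus at most
$$
4\prod_{x'\ne x''}|t-x'|\le4\cdot2^{1-Q}Q^2
$$
when $|t-x''|<Q^{-2}/2$. Otherwise it is at most $2\prod_{x'\ne x}|t-x'|$, which obeys the same bound. Each bracket is therefore at most $8Q$ in modulus.

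At most $B/(M_1\cdots M_{j-1})$ words first differ from $w$ at position $j$. The logarithm of the modulus of the last product is thus at most
$$
B\sum_{j\le r}\frac{\log(4/\delta_j)}{M_1\cdots M_{j-1}}
\le CB\sum_{j\le r}\frac{\log M_j}{M_1\cdots M_{j-1}}\le CB\log Q .
$$
Here we used $\log M_j\le2\sqrt{M_{j-1}}$ for $j\ge2$, and $C$ is absolute.

Since $B\le2L/Q$, every Lagrange polynomial is at most $\exp(CL\log Q/Q)$ in modulus. This is at most $n^{\eta/8}$ when $Q$ is large. There are between $L+1$ and $2L$ nodes, so
$$
\|P\|_\infty\le2Ln^{\eta/8}\max_{x,w}|P(\zeta_{x,w})| .
$$
Together with (9), this proves the lemma. ∎

### S.3.3 Proof of Lemma S.3

If $D\log^*n\le\eta\log n$, take $P=1$. Otherwise $D\ge(\log n)^{0.9}$ for large $n$. Put $\alpha=\eta/5$ and $k=\lfloor(1-\alpha)\log^*n\rfloor$.

**Step 1: Low-degree vertices.** Call a vertex *low* if its degree is at most $\alpha'D$, and *high* otherwise. Choose the constant $\alpha'>0$ small. By Chernoff's bound, any $j\le2\sqrt n$ given vertices are all low with probability at most $e^{-(1-\alpha)Dj}$. This remains true conditionally on the edges among them and their edges to one further vertex.

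Take $j=\lceil\sqrt D\rceil$. The probability that some vertex has $j$ low neighbors is at most $nD^je^{-(1-\alpha)Dj}$, which tends to zero.

Consider the subgraph induced by the low vertices. A vertex in a component with more than $k$ vertices lies in a tree on $k$ low vertices. By Cayley's formula, the expected number of such vertices is at most
$$
n(eD)^ke^{-(1-\alpha)Dk}\le ne^{-(1-3\alpha)D\log^*n}\le n^{3\alpha}\tilde n .
$$
With high probability there are at most $n^{4\alpha}\tilde n$ of them.

**Step 2: Removing the high vertices.** By (F1), the high–high block of $S$ is within $C\sqrt{D+\log n}/D$ of a matrix of rank one. By Cauchy–Schwarz over the edges, the squared norm of the low–high block is at most
$$
\max_{v\text{ high}}\frac{\#\{\text{low neighbors of }v\}}{\deg v}\le CD^{-1/2}.
$$
So, after subtracting a matrix of rank one, $S$ is within $(\log n)^{-1/5}$ of its low–low block padded with zeros.

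**Step 3: Small components.** Put $t_0=2^k$ and $t_{j+1}=\exp(t_j^{4k})$. Then $t_{j+1}^{8k}\le\exp(t_j^{8k})$, so for large $n$,
$$
\log^*t_{k+1}\le k+1+\log^*(2^{8k^2})\le\log^*n-3 .
$$
In particular $t_{k+1}\le\log\log n$.

Consider a low component with at most $k$ vertices. One of the $k+1$ ranges $(t_j,t_{j+1}]$, $0\le j\le k$, contains none of their degrees in $G$. Set to zero the rows and columns of the vertices with degree above $t_{j+1}$. This changes the block by at most $k/\sqrt{t_{j+1}}$ in norm.

What remains is determined by a graph on at most $k$ vertices and by integer degrees at most $t_j$. Its eigenvalues therefore lie in a deterministic set $F_j\subset[-1,1]$, which we take to contain 0, with
$$
|F_j|\le1+k^22^{k^2}t_j^k\le t_j^{3k}.
$$

Let $\Omega$ be the union over $j\le k$ of the closed $t_{j+1}^{-1/4}$-neighborhoods of $F_j$. By Weyl's inequality, the rank-one modification of $S$ has at most $n^{4\alpha}\tilde n$ eigenvalues outside $\Omega$. The complement of $\Omega$ consists of at most $1+\sum_j|F_j|\le\log n$ intervals. By interlacing, restoring the rank-one term adds at most one eigenvalue to each.

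**Step 4: The polynomial.** Define
$$
P(t)=\prod_{j=0}^k\prod_{x\in F_j}(t-x)^{e_j},\qquad e_j=\Big\lceil\frac{4\log n}{\log t_{j+1}}\Big\rceil .
$$
Its degree $\ell$ satisfies
$$
\ell\le\sum_{j\le k}t_j^{3k}\big(1+4t_j^{-4k}\log n\big)=o(\log n).
$$
We have $|P|\le2^\ell$ on $[-1,1]$, and $|P|\le2^\ell/n$ on $\Omega\cap[-1,1]$. Hence
$$
\|P(S)\|_F^2\le4^\ell\big(1+\log n+n^{4\alpha}\tilde n\big)\le n^\eta\tilde n
$$
for large $n$. ∎
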